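# Spurious Valleys and the Intrinsic Dimensions of Deep Polynomial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pollaci proved that a deep network has no spurious valleys when every hidden layer is at least as wide as its intrinsic dimension, and conjectured a converse. We prove an asymptotic converse. Fix a number $l\ge2$ of hidden layers and a polynomial activation of degree $r\ge2$. Let the input dimension be large, and let every hidden layer have at least $r+1$ neurons. If one hidden layer other than the last falls short of its intrinsic dimension by a fixed fraction, then the squared error has a spurious valley on some dataset that the network can fit exactly. For $r\ge4$, the same holds for the last hidden layer. Biases are allowed, and the other layers may be arbitrarily wide.

## 1. Introduction

A standard way to guarantee a benign loss landscape is to make a layer so wide that its neurons can span every function they could compute. Venturi et al. (2019) used this idea for one hidden layer, and Pollaci (2023, Theorems 3.7 and 3.10) extended it to any depth. If the $k$-th hidden layer has at least $\dim_\rho^k$ neurons for every $k$, where $\dim_\rho^k$ is the *$k$-intrinsic dimension* of the activation $\rho$, then no dataset produces a spurious valley. With biases, one neuron fewer suffices. For networks with at least two inputs, these dimensions are finite only for polynomial activations. With $p$ inputs and degree $r$, they grow like $p^{r^k}/(r^k)!$.

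Pollaci (2023, Section 6) conjectured that a single layer below its intrinsic dimension already allows spurious valleys. There is reason to doubt this. For one hidden layer with activation $z^2$ and one output, the intrinsic dimension is about $p^2/2$, yet $2p+1$ neurons exclude spurious valleys (Venturi et al., 2019). Moreover, a deep network can represent its whole function space with an inner layer well below the bound (Example 4.2).

We show that the conjecture is nevertheless asymptotically correct for every *inner* layer, meaning every hidden layer but the last. From degree four on, it is asymptotically correct for all hidden layers.

**Theorem 1.1.** *Let $r\ge2$, $l\ge2$ and $0<\varepsilon<1$. There is $p_0=p_0(r,l,\varepsilon)$ with the following property. Let $\mathcal N$ be a neural network, with or without bias, with $p\ge p_0$ inputs, any number of outputs, hidden sizes $h_1,\dots,h_l\ge r+1$, and a real polynomial activation $\rho$ of degree $r$. Suppose that*
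$$h_k\le(1-\varepsilon)\dim_\rho^k$$
*for some $k$, and that $k<l$ or $r\ge4$. Then there is a finite dataset, fitted exactly by $\mathcal N$, on which the squared error has a spurious valley.*

For $r\ge4$, this determines the architectures with $h_j\ge r+1$ that are free of spurious valleys on all datasets, up to a factor $1-o(1)$ in each width. In particular, width cannot be traded between layers.

The theorem also shows an effect of depth. The first layer of a scalar quadratic network needs at most $2p+1$ neurons when it is the only hidden layer. It needs $(1-o(1))p^2/2$ neurons when a second hidden layer follows, however wide that layer is.

### 1.1. Overview

Section 2 fixes notation. Section 3 reduces the problem to finding a *trap* in a network with monomial activation. Section 4 constructs traps. We discuss related work in Section 5 and conclude in Section 6. The main text gives sketches, and Appendices A–D contain the complete proofs.

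## 2. Neural Networks

### 2.1. Architectures and Training

A neural network (NN) $\mathcal N$ with hidden sizes $h_1,\dots,h_l$ sends a tuple $A=(A_0,\dots,A_l)$ of affine maps to the function
$$\mathcal N_A=A_l\circ\rho\circ\dots\circ\rho\circ A_0$$
on $\mathbb R^p$, where $p\ge2$. In a NN *without bias*, all the $A_j$ are linear. In a NN with bias, our arguments apply whether or not $A_0$ is required to be linear.

The *$k$-intrinsic dimension* $\dim_\rho^k$ is the dimension of the space of scalar functions computed with $k$ hidden layers of unrestricted sizes.

For a finite set $\mathcal T$ of input–output pairs, the *error* is
$$err_{\mathcal T}(A)=\frac1{|\mathcal T|}\sum_{(x,y)\in\mathcal T}|\mathcal N_A(x)-y|^2 .$$

**Definition 2.1.** A *spurious valley* is a path component of a sub-level set $\Omega(c)=\{A: err_{\mathcal T}(A)\le c\}$ that contains no global minimizer.

### 2.2. Algebraic Setup

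Let $S_a$ be the space of real forms of degree $a$ in $x_1,\dots,x_p$. Let $S_a(X)$ be the subspace of forms in a subset $X$ of the variables. If $|X|=n$, its dimension is $N_a(n)=\binom{n+a-1}{a}$. Let $P_a$ be the space of polynomials of degree at most $a$. If $\deg\rho=r$, then
$$N_{r^k}(p)\le\dim_\rho^k\le\dim P_{r^k}=N_{r^k}(p+1).\tag{1}$$

For a subspace $E\subseteq S_a$, let $E^j$ be the span of all products of $j$ elements of $E$. By polarization, $E^r$ is spanned by $r$-th powers of elements of $E$.

**Setup 2.2.** We write $\mathcal M$ for the NN with hidden sizes $h_1,\dots,h_l$, activation $z^r$, no bias and one output, where $r,l\ge2$. Its weights are denoted by $W$, and $\mathcal M_W\in S_D$ with $D=r^l$. When a layer $k$ is singled out, we put
$$h=h_k,\qquad d=r^{k-1},\qquad m=r^k,\qquad e=r^{l-k}.$$
Then
$$\mathcal M_W=F_W\big(u_1(W)^r,\dots,u_h(W)^r\big).$$
Here $u_i(W)\in S_d$ are the *preactivations* of layer $k$, and $F_W$ is the form of degree $e$ in $y_1,\dots,y_h$ computed by the later layers. We abbreviate $F(u_1^r,\dots,u_h^r)$ to $F(u^r)$.

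*Remark 2.3.* If the span of the outputs of a layer contains $E$, then $\dim E^r$ neurons in the next layer suffice to span $E^r$. In particular, if $h_j\ge N_{r^j}(n)$ for all $j<k$, then any forms in $S_d(x_1,\dots,x_n)$ can be realized as the preactivations of layer $k$.

## 3. Spurious Valleys

Fix a Euclidean norm on $S_D$. The following notion does not refer to any dataset.

**Definition 3.1.** A *trap* of $\mathcal M$ consists of a form $f_0\in S_D$, a nonzero linear functional $\lambda$ on $S_D$ with $\lambda(f_0)=0$, and a nonempty closed set $Z\subseteq\mathcal M^{-1}(f_0)$ with the following property. For every $\kappa>0$, each point of $Z$ has a neighborhood in which
$$\lambda(\mathcal M_W)+\kappa\|\mathcal M_W-f_0\|^2>0\qquad\text{whenever }W\notin Z.$$

**Theorem 3.2** (Transfer theorem)**.** *Suppose that $\mathcal M$ has a trap and that $h_1,\dots,h_l\ge r+1$. Let $\mathcal N$ be a NN with the same input and hidden sizes, with or without bias, with any number of outputs and any polynomial activation of degree $r$. Then there is a finite dataset, fitted exactly by $\mathcal N$, whose error has a spurious valley consisting of local minima.*

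*Remark 3.3.* A local minimum of a real-analytic function is Lyapunov stable for its gradient flow (Absil & Kurdyka, 2006). Hence, on these datasets, gradient flow stays away from zero error for a nonempty open set of initializations.

### 3.1. Proof of Theorem 3.2 (sketch)

The part of degree $D$ of an output of $\mathcal N$ is computed by $\mathcal M$. We take a teacher network whose difference from the trapped network has the maximal number of real roots on a line. Convex duality then provides inputs on which the residual acts as a positive multiple of $\lambda$. The excess error dominates the expression in Definition 3.1. The details are in Appendix A.

## 4. Traps

### 4.1. Inner Layers

**Theorem 4.1** (Inner layer theorem)**.** *For $r\ge2$ and $k\ge1$ there is $C=C(r,k)$ such that the following holds for every $l>k$. Suppose that $C\le n<p$ and*

1. *$h_j\ge N_{r^j}(n)$ for $j<k$;*
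2. *$n\le h_k\le\big(1-Cn^{-1/(m+1)}\big)N_m(n)$;*
3. *$h_j\ge Cn^{-m/(m+1)}h_k$ for $j>k$.*

*Then $\mathcal M$ has a trap.*

If the other layers satisfy Pollaci's bounds, we may take $n=p-1$. Spurious valleys then persist up to $h_k=(1-O(p^{-1/(m+1)}))\dim_\rho^k$, with a constant that does not depend on the depth.

*Example 4.2 (Expressivity is not the obstruction).* Let $r=l=2$ and $p=2n$, and name the variables $x_1,\dots,x_n,x_1',\dots,x_n'$. The squares of $a(x)$, $a(x')$ and $a(x)+a(x')$, for linear forms $a$, span
$$U=\operatorname{span}\{x_ix_j,\ x_i'x_j',\ x_ix_j'+x_jx_i'\}.$$
Clearly $U^2$ contains the quartic monomials with an even number of primed factors. The three monomials obtained from $x_ax_bx_cx_d$ by priming one of the last three factors have their pairwise sums in $U^2$, so each lies in $U^2$. By symmetry, $U^2=S_4$.

Thus, with $h_2\ge N_4(p)$, the network represents every quartic form once $h_1\ge\dim U\sim\frac38p^2$. It still has spurious valleys up to $h_1\sim\frac12p^2$.

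### 4.2. Proof of Theorem 4.1 (sketch)

We construct a function $f_0$ that fixes the direction of every neuron in layer $k$ to first order, and in which no neuron uses $x_p$. A perturbation of size $t$ then costs order $t^2$ in error, while it creates a coefficient of $x_p^D$ of order at most $t^4$.

The difficulty is that the outputs of layer $k$ satisfy many polynomial relations. The later layers can add any such relation to $F_W$ at no cost, so rigidity must hold on an unbounded family of representations of $f_0$.

We split the variables into one large block and $d+2$ small blocks, and let each neuron use a single block. Each small block acts as a probe. The component of $f_0$ of degree $D-m$ in its variables records many linear combinations of the other neurons, and the relations do not affect this record. A monomial of degree $d$ cannot involve $d+1$ probes, so every perturbation is detected by some probe. The details are in Appendix B.

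### 4.3. The Last Hidden Layer

In the last hidden layer, at the widths of interest, the neurons have more degrees of freedom than $S_D$ has dimensions. First-order rigidity is therefore impossible, and we use positivity.

**Theorem 4.3** (Last layer theorem)**.** *Let $r\ge4$ and $2\le n\le p$. If $h_j\ge N_{r^j}(n)$ for $j<l$ and $h_l\le\binom nD$, then $\mathcal M$ has a trap.*

The proof in Appendix C builds a functional $\lambda$, invariant under sign changes of the variables, such that $u\mapsto\lambda(u^r)$ has a local minimum of value zero that is nondegenerate up to scaling. Its orbit supplies the neurons.

*Remark 4.4.* Some restriction on $r$ is needed, by the argument of Venturi et al. (2019) for quadratic networks. Consider $\mathcal M$ with $r=2$, with $h_j\ge\dim_\rho^j$ for $j<l$, and with $h_l\ge3\nu$, where $\nu=\dim_\rho^{l-1}=o(\dim_\rho^l)$.

By Pollaci (2023, Lemmas A.5 and A.6), we can move without changing the function until layer $l-1$ spans its whole function space. Given more than $\nu$ last-layer neurons with output weights $a_i$ of the same sign, a rotation of the vector $(\sqrt{|a_i|}\,u_i)_i$ makes one entry vanish. Hence we can switch off $\nu$ neurons. These suffice to represent the difference to a global minimizer, and turning them on gives a non-increasing path to it.

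## 5. Related Work

Venturi et al. (2019) construct spurious valleys for one hidden layer and non-negative activations. For even monomials their widths have order $p^{r-1}$, against an intrinsic dimension of order $p^r$. Their use of an unused coordinate and of the signs of the output weights is the source of Lemma D.1. Arjevani et al. (2025) refine the shallow theory, and Wang et al. (2020) construct bad local minima in overparameterized tensor decomposition. A bad local minimum need not lie in a spurious valley.

For deep monomial networks, Kileel et al. (2019) show that a function space which is not full-dimensional admits bad minima for some convex loss. Dao & Rodriguez (2026) study the minimal architectures whose function spaces are full-dimensional. Example 4.2 shows that bounds of this kind cannot give Theorem 1.1.

The closest precedent for Theorem 4.3 is in the truncated moment problem. Di Dio & Kummer (2021) use non-negative polynomials with finitely many zeros to show that a moment functional can need almost as many atoms as the ambient dimension. This concerns powers of linear forms, whereas the neurons of a deep network range over all forms of degree $d$. Lemma A.2 follows the idea of averaging sets (Seymour & Zaslavsky, 1984), and Lemma D.3 uses a theorem of Nenashev (2017).

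## 6. Conclusions and Future Work

At fixed depth and large input dimension, Pollaci's bound cannot be lowered by a constant factor in any inner layer, nor in the last hidden layer when $r\ge4$. This holds for every polynomial activation of degree at least two, with or without bias.

The result is asymptotic, and it does not cover the last hidden layer for $r\le3$. The datasets are adversarial. We do not bound their size, and we do not claim that a barrier of positive height surrounds the valleys. It would be interesting to find the true second-order term for the inner layers.

## A. Proof of Theorem 3.2

Call $\varphi\in P_a$ *split* if its restriction to some affine line has exactly $a$ distinct real roots. This is an open condition on $P_a$. If the part of degree $a$ of $\varphi$ is split, then so is $\varphi$, because $t^{-a}\varphi(tx)$ tends to that part as $t\to\infty$.

**Lemma A.1.** *Let $\varphi\in P_a$ be split. If $\psi\in P_a$ vanishes at every real zero of $\varphi$ where $\nabla\varphi\ne0$, then $\psi\in\mathbb R\varphi$.*

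*Proof.* Let $t\mapsto\varphi(y_0+tw)$ have $a$ simple real roots. The coefficient of $t^a$ in $\varphi(y+tw)$ is nonzero and independent of $y$. After subtracting a multiple of $\varphi$, we may assume that $\psi(y+tw)$ has degree less than $a$ in $t$, for all $y$. For $y$ near $y_0$ it has $a$ distinct roots, so it is zero. Thus $\psi$ vanishes on an open set. □

**Lemma A.2.** *Let $\varphi\in P_D$ be split, and let $\lambda\in P_D^*$ satisfy $\lambda(\varphi)>0$. There are $\mu>0$ and a finite set $Y\subset\mathbb R^p$, on which no nonzero element of $P_D$ vanishes identically, such that*
$$\sum_{x\in Y}\varphi(x)\psi(x)=\mu\lambda(\psi)\qquad\text{for all }\psi\in P_D .$$

*Proof.* Define $\Gamma\colon\mathbb R^p\to P_D^*$ by $\Gamma(x)(\psi)=\varphi(x)\psi(x)$. If $\varphi\psi\ge0$ everywhere, then $\psi$ vanishes wherever $\varphi$ changes sign, so $\psi\in\mathbb R_{\ge0}\varphi$ by Lemma A.1. By duality, the convex cone generated by $\Gamma(\mathbb R^p)$ has closure $\{\xi:\xi(\varphi)\ge0\}$. A convex set has the same interior as its closure. Hence $\lambda$ is interior to this cone, and therefore to the cone generated by finitely many vectors $\Gamma(w_1),\dots,\Gamma(w_M)$.

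It remains to make the weights equal. Let $N=\dim P_D$, and put $\Sigma(z)=\sum_i\Gamma(z_i)$ for $z\in(\mathbb R^p)^N$. The partial derivatives of $\Gamma$ at all points span $P_D^*$, because $\varphi\psi$ is constant only for $\psi=0$. So, for generic $z$, the map $\Sigma$ is a submersion at $z$, and the evaluations at the $z_i$ form a basis of $P_D^*$. Choose two such tuples $z,z'$, with the points of $z'$ different from those of $z$ and from the $w_j$.

Take a neighborhood $O$ of $z$ whose tuples avoid the points of $z'$. Then $\Sigma(O)$ contains a ball of some radius $\delta>0$ around $\Sigma(z)$. Fix an integer $T>\delta^{-1}\sum_j|\Gamma(w_j)|$. For large $\mu$ we can write
$$\mu\lambda-T\Sigma(z)-\Sigma(z')=\sum_j\omega_j\Gamma(w_j),\qquad\omega_j\ge0 .$$
Rounding the $\omega_j$ down changes the right side by less than $T\delta$. Hence some $z''\in O$ satisfies
$$\mu\lambda=\Sigma(z')+T\Sigma(z'')+\sum_j\lfloor\omega_j\rfloor\Gamma(w_j).$$
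This is a sum of $\Gamma$ over a finite multiset in which each point of $z'$ occurs once. Separate the repeated points by a small perturbation, and restore the sum by a small move of $z'$. □

*Proof (Theorem 3.2).* By induction on the layers, the part of degree $D$ of the first output of $\mathcal N_A$ is $\mathcal M_{W(A)}$. Here $W(A)$ is obtained by discarding the biases and the other outputs, and multiplying the output weights by a fixed power of the leading coefficient of $\rho$. The map $A\mapsto W(A)$ is linear and surjective.

Let $(f_0,\lambda,Z)$ be a trap. Extend $\lambda$ to $P_D$ by zero on forms of lower degree.

For independent linear forms $a,b$, the form $g=\operatorname{Re}(a+ib)^D$ is split. It is representable by $\mathcal M$: by Remark 2.3, $r+1$ neurons turn the real and imaginary parts of $(a+ib)^{r^j}$ into those of $(a+ib)^{r^{j+1}}$. If $\lambda$ vanished on all such $g$, then letting $b\to0$ would give $\lambda(a^D)=0$ for all $a$, and so $\lambda=0$. We can therefore choose $g$ and a real $t$, with $|t|$ large, such that $\lambda(tg)<0$ and $f_0-tg$ is split.

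Choose $A^0$ and $A^*$ with $W(A^0)\in Z$ and $\mathcal M_{W(A^*)}=tg$, and with all outputs but the first identically zero. Let $\varphi$ be the first output of $\mathcal N_{A^0}-\mathcal N_{A^*}$. It is split, and $\lambda(\varphi)>0$. Take $Y$ and $\mu$ from Lemma A.2, and set
$$\mathcal T=\{(x,\mathcal N_{A^*}(x)):x\in Y\}.$$
The minimal error is zero, while $c:=err_{\mathcal T}(A^0)=\mu\lambda(\varphi)/|Y|>0$.

For any $A$, let $\psi$ be the first output of $\mathcal N_A-\mathcal N_{A^0}$. Then
$$
\begin{aligned}
|Y|\,(err_{\mathcal T}(A)-c)&\ge2\mu\lambda(\psi)+\sum_{x\in Y}\psi(x)^2\\
&\ge2\mu\Big(\lambda(\mathcal M_{W(A)})+\kappa\|\mathcal M_{W(A)}-f_0\|^2\Big)
\end{aligned}
$$
for some $\kappa>0$ independent of $A$, since $\sum_{x\in Y}\psi(x)^2$ is positive definite on $P_D$.

By Definition 3.1, the closed set $\{A\in\Omega(c):W(A)\in Z\}$ is therefore also open in $\Omega(c)$, and its points are local minima of error $c$. It contains the path component of $A^0$ in $\Omega(c)$, which is a spurious valley. □

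## B. Proof of Theorem 4.1

Fix a layer $k\le l$. A *configuration* is a pair $(u,f_0)$ such that some weights have preactivations $u=(u_1,\dots,u_h)$ in layer $k$, all nonzero, and compute $f_0$. We write $U=\operatorname{span}(u_1^r,\dots,u_h^r)$, and we fix a complement $V_i$ of $\mathbb Ru_i$ in $S_d$. A *representation* is any form $F_0$ of degree $e$ with $F_0(u^r)=f_0$, whether or not the later layers can compute it.

**Lemma B.1.** *Let $(u,f_0)$ be a configuration, and let $\lambda\ne0$ satisfy $\lambda(f_0)=0$. Suppose that for every $\kappa>0$ and every representation $F_0$, all $(F,v)$ near $(F_0,0)$ with $v\in\prod_iV_i$ satisfy*
$$\lambda(f)+\kappa\|f-f_0\|^2>0,\qquad f=F((u+v)^r),\tag{2}$$
*unless $v=0$ and $f=f_0$. Then $\mathcal M$ has a trap.*

*Proof.* The set $Z=\{W:\mathcal M_W=f_0,\ u_i(W)\in\mathbb Ru_i\text{ for all }i\}$ is closed and nonempty. No $u_i(W)$ vanishes on $Z$. Otherwise some representation would be independent of $y_i$, and moving $v_i$ alone would violate (2).

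Near a point of $Z$ we can thus write $u_i(W)=t_i(u_i+v_i)$, with $t_i\ne0$ and $v_i\in V_i$ continuous in $W$. Put $F=F_W(t_1^ry_1,\dots,t_h^ry_h)$. Then $\mathcal M_W=F((u+v)^r)$, and $W\in Z$ exactly when $v=0$ and $\mathcal M_W=f_0$. Now (2) gives the condition in Definition 3.1. □

Call a configuration *rigid* if, for every representation $F_0$ and all $v_1,\dots,v_h\in S_d$,
$$\sum_i(\partial_iF_0)(u^r)\,u_i^{r-1}v_i\in U^e\quad\Longrightarrow\quad v_i\in\mathbb Ru_i\text{ for all }i.\tag{3}$$

**Lemma B.2.** *If $re\ge3$ and there is a rigid configuration in which no $u_i$ involves $x_p$, then $\mathcal M$ has a trap.*

*Proof.* Let $\lambda$ be evaluation at $(0,\dots,0,1)$. Every $u_i$ vanishes there. In the notation of (2), this gives $|\lambda(f)|=O(|v|^{re})=O(|v|^3)$. Modulo $U^e$,
$$f-f_0\equiv r\sum_i(\partial_iF)(u^r)\,u_i^{r-1}v_i+O(|v|^2).$$
By (3), the linear term is injective on $\prod_iV_i$ at $F=F_0$. Hence $\|f-f_0\|\ge\delta|v|$ near $(F_0,0)$, for some $\delta>0$. This proves (2). □

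The next lemma shows that two linear combinations suffice to fix a small class of neurons.

**Lemma B.3.** *Let $X$ be a set of $s$ variables, let $1\le\sigma\le s$, and let $I\subset\mathbb N$ satisfy $|I|\le N_m(s)-\sigma N_d(s)$. For generic $u_i\in S_d(X)$, $i\in I$, the powers $u_i^r$ are linearly independent, and their span $U_I$ has the following property. If $J\subseteq I$, $|J|\le\sigma$, and $v_j\in S_d$ satisfy*
$$\sum_{j\in J}u_j^{r-1}v_j\in U_I\qquad\text{and}\qquad\sum_{j\in J}j\,u_j^{r-1}v_j\in U_I,$$
*then $v_j\in\mathbb Ru_j$ for all $j\in J$.*

*Proof.* It suffices to treat one $J$. Consider the linear system
$$\sum_{j\in J}u_j^{r-1}v_j=\sum_{i\in I}\alpha_iu_i^r,\qquad\sum_{j\in J}j\,u_j^{r-1}v_j=\sum_{i\in I}\beta_iu_i^r$$
in $(v,\alpha,\beta)$. It always has a $|J|$-dimensional space of trivial solutions, given by $v_j=t_ju_j$, $\alpha_j=t_j$ and $\beta_j=jt_j$ for $j\in J$, with all other unknowns zero. Having no further solutions is a Zariski-open condition on $u$, as is independence of the $u_i^r$. So one example suffices.

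Relabel the variables so that $x_j\in X$ for $j\in J$, and take $u_j=x_j^d$. Choose the other $u_i$ so that their $r$-th powers are independent modulo $\sum_{j\in J}x_j^{m-d}S_d(X)$. This is possible because $r$-th powers span $S_m(X)$, and this subspace has dimension at most $\sigma N_d(s)$.

In a solution, setting the variables outside $X$ to zero shows that $\alpha_i=\beta_i=0$ for $i\notin J$. Now compare monomials. A monomial of degree $m$ is divisible by both $x_i^{m-d}$ and $x_j^{m-d}$, with $i\ne j$, only if $r=2$ and the monomial is $x_i^dx_j^d$. In that case, let $a$ be the coefficient of $x_i^d$ in $v_j$, and $a'$ that of $x_j^d$ in $v_i$. The two equations give $a+a'=0=ja+ia'$, so $a=a'=0$. No other cancellation is possible, and hence $v_j\in\mathbb Rx_j^d$. □

*Proof (Theorem 4.1).* We have $e\ge2$. Throughout, $n$ is large in terms of $r$ and $k$, and implied constants depend only on $r$ and $k$.

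**Step 1: the neurons.** Fix $B$ with $B^{m+1}=24m\cdot m!$, and put
$$b=d+2,\qquad s=\lceil Bn^{m/(m+1)}\rceil,\qquad\sigma=\Big\lfloor\frac s{2m}\Big\rfloor,\qquad q=2\Big\lceil\frac h\sigma\Big\rceil+2b+2 .$$
Since $n\le h\le n^m$, we have $q\le12mh/s$. It follows that $bq<h$ and $q\le s^m/(2\,m!)$.

Split $x_1,\dots,x_n$ into blocks $X_1,\dots,X_b$ of size $s$ and a block $X_0$ of size $n-bs$. Split $\{1,\dots,h\}$ into sets $I_1,\dots,I_b$ of size $q$ and a set $I_0$ of size $h-bq$.

Each pair $(X_\gamma,I_\gamma)$ satisfies the hypothesis of Lemma B.3. For $\gamma\ge1$, the inequality $N_m(s)\ge N_{d+1}(s)\ge sN_d(s)/m$ gives
$$N_m(s)-\sigma N_d(s)\ge\tfrac12N_m(s)\ge q .$$
For $\gamma=0$, we have
$$N_m(n-bs)-\sigma N_d(n-bs)\ge(1-O(s/n))N_m(n)\ge h$$
by condition 2, if $C$ is large.

Choose $u_i\in S_d(X_\gamma)$, $i\in I_\gamma$, as in that lemma. All the $u_i^r$ are then linearly independent. Cut each $I_\gamma$ into *classes* of size at most $\sigma$, using at most $h/\sigma+b+1\le q/2$ classes in total.

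**Step 2: the function.** For $1\le\gamma\le b$, fix an index $o(\gamma)\in I_\gamma$. Let $\mathcal F$ be the vector space of forms
$$F=\sum_{\gamma=1}^b\sum_{i\in I_\gamma}y_{o(\gamma)}^{e-2}\,y_i\,L_i(y),\qquad L_i\text{ linear}.$$
The later layers can compute every $F\in\mathcal F$. Indeed, for one summand $y_o^{e-2}y_iL_i$, Remark 2.3 shows that $\binom{r+2}2$ neurons give the pair $(y_o^r,\ y_o^{r-2}y_iL_i)$. Each further layer turns $(y_o^a,\ y_o^{a-2}y_iL_i)$ into $(y_o^{ra},\ y_o^{ra-2}y_iL_i)$ with $r+1$ neurons. In total, $bq\binom{r+2}2=O(n^{-m/(m+1)}h)$ neurons per layer suffice, and condition 3 provides them.

Fix $\gamma\ge1$, and let $R_\gamma=\operatorname{span}(u_j^r:j\notin I_\gamma)$. For $f\in U^e$, the part of $f$ of degree $D-m$ in the variables $X_\gamma$ has a unique expression
$$\sum_{j\notin I_\gamma}\phi_j\,u_j^r,\qquad\phi_j\in S_{D-m}(X_\gamma),\tag{4}$$
and the $\phi_j$ depend linearly on $f$. Consider the following condition on $f$.

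$(*_\gamma)$ *If forms $v_j\in S_d$, $j\notin I_\gamma$, do not involve $X_\gamma$ and satisfy*
$$\sum_{j\notin I_\gamma}\phi_j\,u_j^{r-1}v_j\in S_{D-m}(X_\gamma)\otimes R_\gamma,$$
*then $v_j\in\mathbb Ru_j$ for all $j\notin I_\gamma$.*

The tensor product is identified with a space of polynomials by multiplication. Condition $(*_\gamma)$ asks that a linear map, depending linearly on $f$, be injective modulo $\prod_j\mathbb Ru_j$. It is therefore Zariski open.

We check that it holds for $f=F(u^r)$ with some $F\in\mathcal F$. To each class $J$ outside $I_\gamma$ assign two indices $i(J),i'(J)\in I_\gamma$, all distinct. Take
$$F=y_{o(\gamma)}^{e-2}\sum_J\sum_{j\in J}\big(y_{i(J)}+j\,y_{i'(J)}\big)y_j .$$
The forms $u_{o(\gamma)}^{r(e-2)}u_i^r$, $i\in I_\gamma$, are independent. So the hypothesis of $(*_\gamma)$ puts both $\sum_{j\in J}u_j^{r-1}v_j$ and $\sum_{j\in J}ju_j^{r-1}v_j$ in $R_\gamma$, for each $J$. If $J\subseteq I_\delta$, these sums vanish when $X_\delta=0$, so they lie in $U_{I_\delta}$. Lemma B.3 gives $v_j\in\mathbb Ru_j$.

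Hence a generic $F\in\mathcal F$ yields a form $f_0=F(u^r)$ that satisfies $(*_\gamma)$ for all $\gamma\ge1$. By condition 1 and Remark 2.3, $(u,f_0)$ is a configuration.

**Step 3: rigidity.** Let $F_0$ be any representation, not necessarily in $\mathcal F$, and suppose that
$$\sum_i(\partial_iF_0)(u^r)\,u_i^{r-1}v_i\in U^e.\tag{5}$$
Fix $\gamma\ge1$, and consider a monomial of $F_0$ of degree $a$ in the variables $y_i$, $i\in I_\gamma$. Its contribution to the $i$-th term of (5) has $X_\gamma$-degrees in

- $[am-d,\ am]$, if $i\in I_\gamma$;
- $[am,\ am+d]$, if $i\notin I_\gamma$.

Since $d<m$, only monomials with $a=e-1$ contribute in $X_\gamma$-degree $D-m=(e-1)m$. Write their sum as $\sum_{j\notin I_\gamma}H_jy_j$, where the $H_j$ involve only the $y_i$ with $i\in I_\gamma$. Uniqueness in (4) gives $H_j(u^r)=\phi_j$, whichever representation was chosen.

Now take the part of (5) of $X_\gamma$-degree $D-m$. The terms with $i\in I_\gamma$ lie in $S_{D-m}(X_\gamma)\otimes R_\gamma$, and so does the corresponding part of any element of $U^e$. What remains is
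$$\sum_{j\notin I_\gamma}\phi_j\,u_j^{r-1}\,\big(v_j|_{X_\gamma=0}\big)\in S_{D-m}(X_\gamma)\otimes R_\gamma .$$
By $(*_\gamma)$, we get $v_j|_{X_\gamma=0}\in\mathbb Ru_j$ for all $j\notin I_\gamma$.

Fix $j\in I_\delta$. There are at least $d+1$ indices $\gamma\ge1$ with $\gamma\ne\delta$, and for each of them $v_j|_{X_\gamma=0}=t\,u_j$. Restricting to the variables $X_\delta$ shows that $t$ does not depend on $\gamma$. So every monomial of $v_j-tu_j$ involves $d+1$ disjoint blocks. As its degree is $d$, we conclude that $v_j=tu_j$.

Thus the configuration is rigid. Since $n<p$ and $re\ge4$, Lemma B.2 applies. □

## C. Proof of Theorem 4.3

Here $k=l$, $e=1$ and $m=D=rd\ge4d$. Let $X=\{x_1,\dots,x_n\}$. The group $G=\{\pm1\}^{n-1}$ acts by changing the signs of $x_1,\dots,x_{n-1}$. Let $\pi$ denote averaging over $G$.

**Lemma C.1.** *For generic $u\in S_d(X)$, the map $Q\mapsto\pi(u^{r-2}Q)$ is injective on $S_{2d}$.*

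*Proof.* Given an element of the kernel, expand it in the variables outside $X$, and multiply each coefficient by a power of $x_n$ to reach degree $2d$. The resulting forms lie in the kernel too. So it suffices to prove injectivity on $S_{2d}(X)$. This is a Zariski-open condition, and we check it for $u=L^d$, where $L=x_1+\dots+x_n$.

The pairing $\langle f,H\rangle=f(\partial)H$ on $S_m(X)$ is nondegenerate and $G$-invariant. With $\mathbf 1=(1,\dots,1)$,
$$\langle L^{m-2d}Q,H\rangle=(m-2d)!\,\big(Q(\partial)H\big)(\mathbf 1).\tag{6}$$
On the hyperplane $x_n=1$, the functions $x_i^2-1$, $i<n$, are local coordinates at $\mathbf 1$. Take the Taylor polynomial of $H$ of order $2d$ in these coordinates. It is $G$-invariant and has degree at most $4d\le m$. Homogenizing with $x_n$ gives an invariant form $H'\in S_m(X)$.

By homogeneity, all derivatives of $H-H'$ of order at most $2d$ vanish at $\mathbf 1$. By (6),
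$$\langle L^{m-2d}Q,H\rangle=\langle L^{m-2d}Q,H'\rangle=\langle\pi(L^{m-2d}Q),H'\rangle .$$
If $\pi(L^{m-2d}Q)=0$, the left side vanishes for every $H$, and so $Q=0$. □

*Proof (Theorem 4.3).* Split forms make up a nonempty open subset of $S_d(X)$. So we can choose a split $u$ that satisfies Lemma C.1 and such that $u^r$ contains every monomial of $S_m(X)$. The last condition is Zariski open, and it holds for $L^d$.

By Lemma A.1, there are finitely many zeros $z_1,\dots,z_M\in\mathbb R^p$ of $u$ such that the only forms in $S_d$ vanishing at all of them are the multiples of $u$. By Lemma C.1, there is a functional $\lambda$ on $S_m$, factoring through $\pi$, with
$$\lambda(u^{r-2}Q)=\sum_jQ(z_j)\qquad\text{for all }Q\in S_{2d}.$$
Taking $Q=u^2$, $uv$ and $v^2$ gives
$$\lambda\big((u+v)^r\big)=\binom r2\sum_jv(z_j)^2+O(|v|^3).\tag{7}$$
The quadratic term is positive definite on every complement of $\mathbb Ru$. Since $\lambda$ is $G$-invariant, the analogous expansion holds at every point of the orbit $Gu$.

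The span of $\{(gu)^r:g\in G\}$ contains each isotypic component of $u^r$. The $\binom nm$ squarefree monomials of $S_m(X)$ belong to distinct characters of $G$, and all of them occur in $u^r$. Hence this span has dimension at least $\binom nm\ge h$.

Choose $u_1,\dots,u_h\in Gu$ with independent $r$-th powers, and put $f_0=\sum_iu_i^r$. By Remark 2.3 this is a configuration. Its only representation is $\sum_iy_i$, and $\lambda(f_0)=0$. For $a_i$ near $1$ and small $v_i\in V_i$, (7) gives
$$\lambda\Big(\sum_ia_i(u_i+v_i)^r\Big)\ge\delta|v|^2$$
for some $\delta>0$. Thus (2) holds, and Lemma B.1 applies. □

## D. Proof of Theorem 1.1

Theorems 4.1 and 4.3 need the other layers to be wide enough to realize the trap. To remove this assumption, we first treat very narrow layers, and then choose carefully which layer to trap.

**Lemma D.1.** *Let $r=2$. Suppose that $\mathcal M$ computes, with positive output weights, a form $f_0$ that does not involve $x_p$ and is not a sum of fewer than $h_l$ squares. Then $\mathcal M$ has a trap.*

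*Proof.* Let $\lambda$ be evaluation at $(0,\dots,0,1)$. Let $Z$ be the closed set of weights that compute $f_0$ and have non-negative output weights. By hypothesis, all output weights are positive on $Z$. Near a point of $Z$ we therefore have $\lambda(\mathcal M_W)\ge0$, and $W\notin Z$ implies $\mathcal M_W\ne f_0$. □

**Lemma D.2.** *If $\min_jh_j<p$, then $\mathcal M$ has a trap.*

*Proof.* Let $k$ be a narrowest hidden layer, and let $h=h_k$.

Suppose first that $re\ge3$, that is, $D>2d$. Diagonal weights realize $u_i=x_i^d$ and $f_0=\sum_{i\le h}x_i^D$. The only representation is $\sum_iy_i^e$, so the hypothesis of (3) reads $\sum_ix_i^{D-d}v_i\in U^e$. Different summands share no monomial, because $2(D-d)>D$. All exponents occurring in $U^e$ are multiples of $m>d$. Hence $v_i\in\mathbb Rx_i^d$, and Lemma B.2 applies.

Otherwise $r=2$ and $k=l$. Layer $l-1$ can output the $h$ forms $x_1^d$ and $(x_1+tx_i)^d$, $2\le i\le h$. So we can take
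$$u_1=x_1^d,\qquad u_i=\frac{(x_1+tx_i)^d-x_1^d}{d\,t}.$$
As $t\to0$, the form $\sum_iu_i^2$ tends to $x_1^{2d-2}(x_1^2+\dots+x_h^2)$. This limit is not a sum of $h-1$ squares, since each form being squared would be divisible by $x_1^{d-1}$. Sums of $h-1$ squares form a closed set, so Lemma D.1 applies for small $t\ne0$. □

**Lemma D.3.** *Let $r\in\{2,3\}$ and $d=r^{l-1}$. There is $\eta=\eta(r,l)>0$ such that the following holds for all $n$ large in terms of $r$ and $l$. If $n<p$, $h_j\ge N_{r^j}(n)$ for $j<l$, and $h_l\le\eta n^d$, then $\mathcal M$ has a trap.*

*Proof.* Let $X=\{x_1,\dots,x_n\}$ and $h=h_l$.

For $r=2$, choose $\eta$ so that $hN_d(n)\le N_{2d}(n)$. Sums of $h-1$ squares then form a lower-dimensional subset of $S_{2d}(X)$, while the cone of all sums of squares has interior points. So some form needs at least $h$ squares. The first $h$ terms of a shortest representation of it give a form that needs exactly $h$. Apply Remark 2.3 and Lemma D.1.

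For $r=3$, we use Nenashev (2017, Theorem 1) for the class of squares of forms of degree $d$. It states that if $h\le N_{3d}(n)/N_d(n)-N_d(n)$, then for generic $u_1,\dots,u_h$ the map $(v_i)\mapsto\sum_iu_i^2v_i$ is injective on $S_d(X)^h$. The theorem is stated over $\mathbb C$, and real tuples are Zariski dense. The bound has order $n^{2d}$, so it holds for large $n$.

Injectivity extends to $S_d^h$ by expanding in the other variables, as in Lemma C.1. Hence $f_0=\sum_iu_i^3$ has the single representation $\sum_iy_i$, and the configuration is rigid. Apply Lemma B.2. □

*Proof (Theorem 1.1).* By Theorem 3.2, it suffices to find a trap of $\mathcal M$. By Lemma D.2, we may assume that $h_j\ge p$ for all $j$. Every estimate below holds for $p$ large in terms of $r$, $l$ and $\varepsilon$.

Let $K=\{1,\dots,l\}$ if $r\ge4$, and $K=\{1,\dots,l-1\}$ otherwise. Define $\nu_j>0$ by
$$h_j=\frac{\nu_j^{\,r^j}}{(r^j)!}.$$
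Then $\nu_j\ge p^{1/D}$. Moreover, for every positive integer $n$,
$$\nu_j\ge n+D\quad\Longrightarrow\quad h_j\ge N_{r^j}(n).\tag{8}$$
By (1) and the hypothesis, some $k_0\in K$ satisfies $\nu_{k_0}\le(1-\varepsilon)^{1/D}(p+D)$.

Fix $\theta>1$ with $\theta^l(1-\varepsilon)^{1/D}<1$. From now on, let $k$ be an index $j\in K$ that minimizes $\theta^j\nu_j$, and put $n=\lceil\theta^{1/2}\nu_k\rceil$. We record four consequences.

- Since $\nu_k\le\theta^{l-1}\nu_{k_0}$, we have $n<p\le h_k$.
- For $j<k$ we have $\nu_j\ge\theta\nu_k\ge n+D$. So $h_j\ge N_{r^j}(n)$ by (8).
- We have $h_k\le\theta^{-1}n^m/m!$. This is at most $\binom nm$, and at most $(1-Cn^{-1/(m+1)})N_m(n)$.
- For $j\in K$ with $j>k$, we have $\nu_j\ge\theta^{1-l}\nu_k$. Since $r^j>m$, this gives $h_j\ge h_k$.

If $r\ge4$, then Theorem 4.3 applies when $k=l$, and Theorem 4.1 applies when $k<l$.

If $r\le3$, then $k<l$, and only condition 3 of Theorem 4.1 for $j=l$ remains to be checked. Put $n'=\lfloor\theta^{-l}\nu_k\rfloor$. For all $j<l$ we have $\nu_j\ge\theta^{1-l}\nu_k\ge n'+D$, so $h_j\ge N_{r^j}(n')$. If $h_l\le\eta\,(n')^{r^{l-1}}$, then Lemma D.3 gives a trap. Otherwise
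$$h_l>\eta\,(n')^m\ge\eta'h_k$$
for a constant $\eta'=\eta'(r,l,\varepsilon)>0$. Then condition 3 holds for large $p$, and Theorem 4.1 gives a trap. □
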